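# Nearly optimal convergence rates of Breiman's random forests for classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates of random forest classifiers have mostly been proved for variants whose cuts ignore the labels, by bounding the error of a single tree. We analyze Breiman's original classifier, with bootstrap samples, $q$ random candidate features per node, Gini cuts, trees grown to purity and a majority vote. Suppose that the labels are given by an axis-parallel decision tree whose cuts lie on distinct hyperplanes, and that the features have any continuous positive density. We prove that the error is $O(n^{-1+\epsilon})$ for every $\epsilon>0$ once the number of trees exceeds a constant. This holds in every fixed dimension $d$, for every $q$ and for any number of classes, and the exponent $1$ is optimal. The vote is essential: on one such problem an individual tree has error at least $n^{-4q/d}$, while $8d/q$ trees attain $O(\ln n/n)$. We also bound the effect of label noise, and show that the uniform rate fails for XOR labelings.

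*Keywords:* Classification; Random forests; Gini index; Majority vote; Convergence

## 1. Introduction

Breiman's random forest classifier [4] grows each tree on a bootstrap sample. It selects every cut by the Gini index among a few random features, stops only at pure leaves, and predicts by a vote. The partitions therefore depend on the labels at every scale, and most analyses remove one or more of these mechanisms.

Gao, Xu and Zhou [7] obtained finite-sample classification rates for several forests whose cut positions ignore the labels. For *structural data* they proved the dimension-free rate $O(\sqrt{\ln n/n})$, assuming that their simplified trees become pure with a bounded number of leaves. They suggested that the data-dependent cuts of Breiman's algorithm should produce fast rates of this kind, and left its analysis open.

Their assumption concerns the output of the algorithm, and it is restrictive. With their midpoint cuts and a positive density, it already fails for the label $\mathbb I[x_1>1/3]$. We show that Breiman's individual trees can also be slow on an axis-parallel halfspace. The forest nevertheless converges at almost the rate $1/n$. Our contributions are as follows.

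- We prove the rate $O(n^{-1+\epsilon})$ for Breiman's unmodified classifier on structural data (Theorem 1). The assumptions concern only the distribution. They allow dependent features, interactions of any order and any number of classes. No depth or leaf size is tuned, and the number $q$ of candidate features is arbitrary.
- We show that voting removes a curse of dimensionality from Breiman's trees (Theorems 2 and 3). With the default $q=\lfloor\sqrt d\rfloor$, a tree can have error at least $n^{-4/\sqrt d}$ where the forest has error $O(\ln n/n)$. For axis-parallel halfspaces, the number of trees needed for the optimal exponent is of order $d/q$.
- We examine the two main assumptions. Under a perturbation of size $\nu$, such as label noise, the error is $O((\nu+1/n)^{1/2-\epsilon})$ (Theorem 4). For XOR labelings, the conclusion of Theorem 1 is false (Theorem 5).

The dimension is fixed throughout, and the constants depend on it.

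### 1.1. Related work

Biau et al. [1] proved consistency of several randomized classifiers and gave a distribution that defeats a greedy forest. Minimax rates are known for Mondrian forests [13] and, up to logarithms, for the simplified forest of [7]. Neither optimizes its cuts on the labels.

Results on optimized cuts mainly concern regression. For additive models, Scornet et al. [14] proved consistency, and Klusowski and Tian [11] obtained logarithmic rates. Nearly parametric rates are known for sparse functions of binary features [15]. Klusowski [10] obtained such a rate for one CART tree fitted to noiseless step functions without interactions. Vu and Watson [17] derived minimax rates with oracle cuts under spectral assumptions.

The closest results that allow interactions and dependent continuous features are those of Chi et al. [5] and Mazumder and Wang [12]. They limit the depth and assume that some cut removes a fixed fraction of the impurity of every box. Their exponents depend on this fraction and are below $1$ when the fraction is below $1$. Our labelings need not satisfy their assumption. If a class occupies an $\alpha\times\alpha$ corner of a box, the best cut removes only a fraction of order $\alpha$.

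We use three earlier ideas. Optimal cuts lie between differently labeled points [3,6], and Lemma 3 is a quantitative form of this fact. Lemma 5 verifies a weak learning property in the spirit of Kearns and Mansour [9]. Error bounds based on the depths of leaves, instead of the size of a tree, appear in [8].

Section 2 defines the algorithm and gives distribution-free lemmas. Section 3 contains the main theorem, Section 4 studies the number of trees, and Section 5 treats noise and XOR. The proofs are in Section 6, and Section 7 lists open questions.

## 2. Breiman's random forests and their trees

Let $\mathcal D$ be a distribution on $[0,1]^d\times[\tau]$ whose feature marginal $\mu$ has a density. Let $S_n$ be an i.i.d. sample of size $n\ge2$, and write $R_{\mathcal D}(f)=\Pr_{(x,y)\sim\mathcal D}[f(x)\ne y]$.

A *box* is a product of intervals. A *slab* of a box $A$ is a set $A\cap\{x_j\le t\}$ or $A\cap\{x_j>t\}$, possibly $A$ itself. A *band* is a set $A\cap\{t<x_j\le t'\}$. All norms are Euclidean.

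Each tree draws $n$ examples from $S_n$ with replacement. Let $P_n$ be their empirical distribution. We call the distinct examples drawn *points*. Almost surely, any two points differ in every coordinate. For a box $B$, put
$$v(B)=P_n(B\times[\tau]),\qquad w(B)=\big(P_n(B\times\{c\})\big)_{c\in[\tau]}.$$
For a box $B\subseteq A$ and a slab $S$ of $A$, define
$$\Delta_A(B)=w(B)-\frac{v(B)}{v(A)}w(A),\qquad G_A(S)=\|\Delta_A(S)\|^2\Big(\frac1{v(S)}+\frac1{v(A\setminus S)}\Big).\tag{1}$$
Then $G_A(S)$ is the decrease in weighted Gini impurity when $A$ is cut into $S$ and $A\setminus S$. It is zero if either side has no points. We write $\bar w,\bar\Delta,\bar G$ for the same quantities with $\mathcal D$ in place of $P_n$.

**Algorithm 1 (Breiman's random tree).** Start with the node $[0,1]^d$ and treat each node $A$ as follows.

1. If all points in $A$ have the same label, make $A$ a leaf with this label.
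2. Otherwise draw a uniformly random set of $q$ coordinates.
3. Maximize $G_A$ over cuts along these coordinates. Place the cut halfway between the two neighboring points, and treat both children.

The forest $f_m$ returns the label predicted most often by $m$ trees, which are grown independently given $S_n$. Ties are resolved by the smallest coordinate, position or label. Expectations are over the sample and the trees.

Lemma 1 of [7] bounds the excess error of a forest by $\tau$ times that of a tree. The following version allows us to discard an unfavorable event.

**Lemma 1.** *Let $I$ be an event determined by a test example, $S_n$ and one tree. Suppose that its conditional probability, given the test example, $S_n$ and the bootstrap sample, is at most $\beta$. Then*
$$E[R_{\mathcal D}(f_m)]\le4\Pr[\text{the tree errs and }I\text{ does not occur}]+(16\beta)^{m/4}.$$

**Lemma 2.** *There is $C_0=C_0(d,\tau)$ with the following property. For $\lambda=\lambda_n:=C_0\ln n/n$, with probability at least $1-n^{-3}$,*
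$$\Big|\sqrt{P_n(B\times\Lambda)}-\sqrt{\mathcal D(B\times\Lambda)}\Big|\le\sqrt\lambda\quad\text{for all boxes }B\text{ and all }\Lambda\subseteq[\tau].\tag{2}$$

Under (2), each leaf contributes at most $\lambda$ to the error of its tree, because it contains no misclassified point. The next two lemmas are deterministic.

**Lemma 3.** *Suppose that Algorithm 1 cuts $A$ into $S$ and $A\setminus S$. Let $B_-\subseteq S$ and $B_+\subseteq A\setminus S$ be bands parallel and adjacent to the cut, each containing a point. Then*
$$\Big\|\frac{\Delta_A(B_-)}{v(B_-)}-\frac{\Delta_A(B_+)}{v(B_+)}\Big\|\ge\frac{v(B_-)}{8v(S)^2}\|\Delta_A(S)\|>0.$$

The left side is the distance between the label frequencies of the two bands.

**Lemma 4.** *If all but $s$ points of a node have the same label, then the subtree below it has at most $5ds+1$ leaves, whichever coordinates are drawn.*

## 3. Convergence rates of Breiman's random forests for structural data

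A *$\gamma$-grid* divides each coordinate into intervals of length at least $\gamma$. The products of these intervals are its *atoms*. There are at most $K=\lfloor1/\gamma\rfloor^d$ atoms.

**Definition 1.** A labeling $f^*$ that is constant on atoms is *one-way* if the following holds for every box $A$ that is a union of atoms and on which $f^*$ is not constant. There are a grid hyperplane, a direction of crossing it and a class $c$ such that, within $A$, the crossing changes the label into $c$ somewhere and out of $c$ nowhere.

This property depends only on the array of labels, and not on the lengths of the intervals. It excludes XOR.

**Example 1.** The following labelings are one-way.

- *Decision trees whose internal nodes use distinct hyperplanes.* Take a deepest node on whose intersection with $A$ the labeling is not constant. Its hyperplane separates two constant labels there, and changes no label elsewhere. Thus every finite axis-parallel decision tree is covered for almost every choice of its thresholds.
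- *Unions of boxes and ordered lists of box rules, with interior faces on distinct hyperplanes.* Crossing a face into its box can only change the label into that of the box.
- *Grid labelings that are monotone in each coordinate.* Cross a hyperplane in the direction in which labels increase, and take the largest label entered.

Fix $d,\tau,\gamma$, a number $b\in(0,1]$ and a modulus of continuity $\omega$. Let $\mathcal P$ be the class of distributions such that

- $y=f^*(x)$ for a one-way labeling $f^*$ on some $\gamma$-grid, and
- $\mu$ has a density with values in $[b,1/b]$ and modulus of continuity $\omega$.

Every continuous positive density is allowed for some $b$ and $\omega$. The algorithm knows none of these parameters. Constants below may depend on them, but not on the member of $\mathcal P$.

For a box $A$, let $c_A$ be a class of largest $\mu$-mass in $A$. Define the minority masses
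$$M_A(B)=\mu\big(B\cap\{f^*\ne c_A\}\big),\qquad M(A)=M_A(A).$$

**Lemma 5.** *There is $\kappa\in(0,1/2]$ such that, for every $\mathcal D\in\mathcal P$, every box $A$ of positive volume has a slab $S$ with $\|\bar\Delta_A(S)\|\ge\kappa M(A)$.*

With dependent features, the best cut need not lie on a class boundary. The next lemma describes where it can lie. For a constant $L$ fixed in its proof, and for $M(A)\ge L\lambda$, put
$$U(A)=\sup\big\{M_A(S)^2/\mu(S):\ S\text{ is a slab of }A,\ M_A(S)\ge L\lambda\big\}.$$
By definition,
$$U(A)\ge\frac{M(A)^2}{\mu(A)},\qquad M_A(S)\le\sqrt{U(A)\mu(S)}+L\lambda\quad\text{for every slab }S.\tag{3}$$

**Lemma 6.** *For every $\theta\in(0,1/4)$ there are $h\in(0,\gamma/2)$ and $C_\theta\ge L$ with the following property. Suppose that (2) holds for some $\mathcal D\in\mathcal P$ and some $\lambda\in(0,1)$. Each node $A$ with $M(A)\ge C_\theta\lambda$ has a coordinate $j(A)$, determined before the draw at $A$, such that any draw containing $j(A)$ gives a cut of one of three types. With $S$ the shorter child and $s$ its length along the cut coordinate, the types are:*

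*(a) $s\ge h$;*

*(b) $b\lambda\le s<h$, and a parallel grid hyperplane lies within distance $\theta s$ of the cut;*

*(c) $\mu(S)U(A)\le C_\theta\lambda^2$, $U(A)\le C_\theta\lambda$, and $S$ contains a point whose label is not $c_A$.*

*On any branch, the number of cuts of type (a) or (b) is at most*
$$J=\frac dh+\frac d\gamma\Big(1+\frac{\ln(2/(b\lambda))}{\ln(1/(2\theta))}\Big).\tag{4}$$

We call cuts of types (a) and (b) *productive*. By choosing $\theta$ small, we can make $J$ an arbitrarily small multiple of $\ln(1/\lambda)$, plus a constant.

A cut of type (c) only trims the edge of a node. To control such cuts, take $\lambda=\lambda_n$ and fix $\delta\in(0,1)$. Call a node $A$ *active* if $M(A)\ge n^{\delta-1}$. Call a point of $A$ *stray in $A$* if its atom $Q$ satisfies $\mu(Q\cap A)<n^{\delta-1}$.

**Lemma 7.** *There is an integer $k$, depending on $\delta$ but not on $\theta$, with the following property. For each $\theta$, all large $n$ and every $\mathcal D\in\mathcal P$, both (2) and the statement below hold with probability at least $1-2n^{-3}$.*

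*If $A_0,\dots,A_k$ are successive active nodes on a branch and the $k$ cuts between them are of type (c), then for some $i<k$ a point that is stray in $A_i$ does not belong to $A_{i+1}$.*

These lemmas lead to the main result.

**Theorem 1.** *For every $\epsilon>0$ there are constants $C$ and $m_0$ such that, for all $q\in[d]$, $m\ge m_0$ and $n\ge2$, Breiman's random forest satisfies*
$$\sup_{\mathcal D\in\mathcal P}E[R_{\mathcal D}(f_m)]\le Cn^{-1+\epsilon}.$$
*In particular, the error is at most $n^{-1+o(1)}$ whenever the number of trees tends to infinity.*

No algorithm has a better exponent when $\gamma\le1/4$ and $\tau\ge2$. Take uniform features and the two thresholds $1/2$ and $1/2+1/(2n)$ on $x_1$. With probability at least $1/2$ no example falls between them, so every algorithm has error at least $1/(8n)$ for one of the two.

The proof of Theorem 1 does not use the position of a cut between its neighboring points. Hence the theorem is unaffected by strictly increasing transformations of the individual features. The constant $m_0$ that it gives is large, being exponential in a polynomial of $d$, $K$ and $1/\epsilon$.

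## 4. Convergence rates of individual trees and small forests

We now consider two classes separated by an axis-parallel hyperplane, which is the example proposed in [7]. Here the required number of trees can be found up to a constant factor.

**Theorem 2.** *Let $y=\mathbb I[x_1>a]$, and let $\mu$ have an arbitrary density. If $m\ge8d/q$, then $E[R_{\mathcal D}(f_m)]\le C\ln n/n$, where $C$ depends only on $d$.*

**Theorem 3.** *Let $1\le q\le d/2$, let $y=\mathbb I[x_1>1/2]$, and let $\mu$ have density*
$$\rho(x)=1+\frac{2x_1-1}{d-1}\sum_{j=2}^d\Big(x_j-\frac12\Big).$$
*For every fixed $m$ and all large $n$,*
$$E[R_{\mathcal D}(f_m)]\ge n^{-2(m+1)q/d}.$$

Theorems 1 and 2 both apply to this distribution. Thus $8d/q$ trees attain the exponent $1$, while fewer than $d/(2q)-1$ trees do not. A single tree has error at least $n^{-4q/d}$. Consequently, Theorem 1 cannot be proved by bounding the error of a forest by a multiple of the error of a tree.

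## 5. Convergence rates beyond the structural assumptions

Fully grown trees fit every noisy label, and deep forests can estimate class probabilities inconsistently [18]. Their classification error nevertheless remains small near $\mathcal P$.

**Theorem 4.** *For every $\epsilon>0$ there are $C$ and $m_0$ with the following property. Let $\mathcal D'$ have a feature density and lie within total variation distance $\nu$ of a member of $\mathcal P$. For all $q\in[d]$ and $m\ge m_0$, the forest trained on $\mathcal D'$ satisfies*
$$E[R_{\mathcal D'}(f_m)]\le C(\nu+1/n)^{1/2-\epsilon}.$$

Greedy trees are known to have difficulty with XOR-like functions of many binary features [16]. The next theorem shows that the one-way condition cannot be dropped from Theorem 1, even in dimension three. As in [1], the construction diverts the greedy rule into cutting thin stripes.

**Theorem 5.** *Let $q=d\ge3$ and $y=\mathbb I[(x_1-\frac12)(x_2-\frac12)>0]$. There is $c>0$ such that, for each large $n$, some $2$-Lipschitz density with values in $[1/2,3/2]$ gives*
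$$E[R_{\mathcal D}(f_m)]\ge c\,(n^2\ln n)^{-1/3}\quad\text{for all }m\le n.$$

## 6. Proofs

We use the Chernoff bound $\Pr[\mathrm{Bin}(t,p)\le tp/2]\le e^{-tp/8}$ and the Vapnik–Chervonenkis inequalities for relative deviations [2, Theorem 5.1]. The latter imply the following. Let a class of sets have growth function $\Gamma$, and let $\hat P$ be the empirical distribution of $n$ independent draws from $P$. With probability at least $1-\beta$, every set $F$ in the class satisfies
$$\Big|\sqrt{\hat P(F)}-\sqrt{P(F)}\Big|\le2\sqrt{\frac{\ln\Gamma(2n)+\ln(8/\beta)}n}.\tag{5}$$

### 6.1. Proofs of Lemmas 1 and 2

If the forest errs, then at least $m/2$ trees err. So either $I$ occurs for at least $m/4$ trees, or at least $m/4$ trees err without $I$. By conditional independence and a union bound over sets of trees, the first event has probability at most $2^m\beta^{m/4}$. Markov's inequality bounds the second. This proves Lemma 1.

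The sets $B\times\Lambda$ have growth function $\Gamma(2n)\le2^\tau(2n+1)^{2d}$. Apply (5) to $S_n$, and then conditionally to the bootstrap sample. The triangle inequality gives Lemma 2. □

For $F=B\times\Lambda$ and $0<\zeta\le1$, inequality (2) implies
$$|P_n(F)-\mathcal D(F)|\le\zeta\mathcal D(F)+2\lambda/\zeta,\qquad P_n(F)\le2\mathcal D(F)+2\lambda.\tag{6}$$

### 6.2. Proofs of Lemmas 3 and 4

Write $\Delta=\Delta_A$. Cutting off an extreme point of an impure node has positive gain, so $\Delta(S)\ne0$. Put $e=\Delta(S)/\|\Delta(S)\|$ and $\varphi(u)=\sqrt{u(1-u)}$. Let $u_-<u<u_+$ be the empirical masses of $S\setminus B_-$, $S$ and $S\cup B_+$, divided by $v(A)$.

The map $\Delta$ is additive, and $S$ maximizes $G_A$ along its coordinate. Therefore
$$e\cdot\Delta(B_-)\ge\|\Delta(S)\|\frac{\varphi(u)-\varphi(u_-)}{\varphi(u)},\qquad e\cdot\Delta(B_+)\le\|\Delta(S)\|\frac{\varphi(u_+)-\varphi(u)}{\varphi(u)}.$$
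These inequalities also hold when $u_-=0$ or $u_+=1$. The function $\varphi$ is concave, and $-\varphi''=1/(4\varphi^3)\ge1/(4u^{3/2})$ on $(0,u]$. Hence
$$\frac{\varphi(u)-\varphi(u_-)}{u-u_-}-\frac{\varphi(u_+)-\varphi(u)}{u_+-u}\ge\frac{u-u_-}{8u^{3/2}}.$$
Divide the first two inequalities by $v(B_-)$ and $v(B_+)$, subtract, and use $\varphi(u)\le\sqrt u$. This proves Lemma 3.

For Lemma 4, call the $s$ points exceptional, and assume $s\ge1$. At most $s-1$ cuts have exceptional points on both sides. Every other cut splits off a leaf without exceptional points.

By Lemma 3, the two points next to a cut have different labels. So after a cut of the second kind, the extreme point of the remaining child in that direction is exceptional. This direction cannot be used for another such cut until the exceptional points are separated. Cuts of the second kind therefore form at most $2s-1$ chains, each of length at most $2d$. The total number of cuts is at most $s-1+2d(2s-1)\le5ds$. □

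### 6.3. Proof of Lemma 5

Put $p=M(A)/\mu(A)$, and assume $p>0$. Some atom $Q$ with a label $c\ne c_A$ has $\mu(Q\cap A)\ge M(A)/K$. The relative volume of $Q\cap A$ in $A$ is at most $p/b^2$, so one of its sides has relative length at most $(p/b^2)^{1/d}$.

Let $B$ be the band of $A$ given by this side. If $p$ is below a constant $p_0>0$, then $\mu(B)/\mu(A)\le1/(2K)$. The $c$-th component of $\bar\Delta_A(B)$ is then at least $M(A)/(2K)$. Since $B$ is a difference of two slabs, one of them satisfies the claim with $\kappa=1/(4K)$.

Suppose that no constant works for $p\ge p_0$. Then there are distributions in $\mathcal P$ and boxes $A_i$ with $p\ge p_0$ and
$$\sup_S\|\bar\Delta_{A_i}(S)\|/\mu_i(A_i)\to0.$$
Rescale each $A_i$ to the unit cube and normalize its density. These densities take values in $[b^2,b^{-2}]$ and are equicontinuous. Along a subsequence, they converge uniformly, the array of labels is constant, and the rescaled grid positions converge.

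Distinct grid positions in a coordinate stay at least $\gamma$ apart, so only the first and last intervals can collapse. The limiting array of labels is therefore that of a one-way labeling on a box of atoms. It is not constant, because its minority mass is at least $p_0$.

In the limit, $\bar\Delta$ vanishes on all slabs. For every $j$ and $c$, the mass of $\{y=c,\ x_j\le t\}$ is thus a constant multiple of the mass of $\{x_j\le t\}$. The latter is continuously differentiable in $t$. For the hyperplane and class of Definition 1, the derivative of the former has a nonzero jump, because the limiting density is continuous and positive. This is a contradiction. □

### 6.4. Proof of Lemma 6

Write $U=U(A)$, $p=M(A)/\mu(A)$ and $\sigma(B)=M_A(B)+p\mu(B)$. We omit the subscript $A$ from $\Delta$, $\bar\Delta$ and $G$. The components of $\Delta$ sum to zero, as do those of $\bar\Delta$. So it suffices to estimate the components with $c\ne c_A$. In particular, $\|\bar\Delta(B)\|\le2\sigma(B)$.

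Let $\zeta\le1/6$ and $M(A)\ge\lambda/\zeta^2$. By (6),
$$\Big|\frac{w_c(A)}{v(A)}-\frac{\bar w_c(A)}{\mu(A)}\Big|\le12\zeta p\quad\text{for }c\ne c_A.\tag{7}$$
Applying (6) again, we get a constant $C_1=C_1(\tau)\ge1$ such that every box $B\subseteq A$ satisfies
$$\|\Delta(B)-\bar\Delta(B)\|\le C_1\big(\zeta\sigma(B)+\lambda/\zeta\big).\tag{8}$$
Set $\zeta_0=\kappa/(8C_1)$ and $L=4C_1/(\kappa\zeta_0)$. The constant $C_\theta$ is chosen last, and is large enough for every use of (8).

**Step 1: a coordinate with large gain.** Take a slab $S_0$ with $M_A(S_0)\ge L\lambda$ and $M_A(S_0)^2/\mu(S_0)\ge U/2$. If $M_A(S_0)\ge2p\mu(S_0)$, put $S_1=S_0$, so that $\|\bar\Delta(S_1)\|\ge M_A(S_1)/2$. Otherwise $U\le8M(A)^2/\mu(A)$, and we take $S_1$ from Lemma 5. In both cases,
$$\|\bar\Delta(S_1)\|\ge\kappa\max\{\sigma(S_1)/2,\ L\lambda\},\qquad\|\bar\Delta(S_1)\|^2\ge\kappa^2U\mu(S_1)/8.$$

Inequality (8) with $\zeta_0$ gives $\|\Delta(S_1)\|\ge\|\bar\Delta(S_1)\|/2$. Also $\mu(S_1)\ge\|\bar\Delta(S_1)\|/2\ge\lambda$, so $v(S_1)\le4\mu(S_1)$. Hence $G(S_1)\ge c_1U$ with $c_1=\kappa^2/128$.

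Let $j(A)$ be the coordinate of $S_1$. If it is drawn, the chosen cut satisfies
$$c_1U\le G(S)\le2v(S)\le4\mu(S)+4\lambda.\tag{9}$$

**Step 2: the inequalities in (c).** Assume that (a) and (b) fail. Let $\zeta\le1/6$ be a constant depending on $\theta$, to be fixed shortly. Choose $h<\gamma/2$ with $\omega(h)\le b\zeta$, and put $T=1/(b^2\theta\zeta^2)$.

If $\mu(S)\le T\lambda$, then (9) gives both inequalities in (c). So assume $\mu(S)>T\lambda$. Then $b\lambda\le s<h$, and no parallel grid hyperplane lies within distance $\theta s$ of the cut.

Let $B_-\subseteq S$ and $B_+\subseteq A\setminus S$ be the adjacent bands of width $\theta s$. We have $\mu(B_\pm)\ge b^2\theta\mu(S)\ge\lambda/\zeta^2$ and $\mu(A\setminus S)\ge b^2\mu(S)$. By (6), the empirical masses of $B_\pm$, $S$ and $A\setminus S$ are within factors $1\pm3\zeta$ of their $\mu$-masses.

Put $Z=\sqrt{U\mu(S)}$. By (1) and (9), $\|\Delta(S)\|$ is at least a constant multiple of $Z$. Lemma 3 therefore gives
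$$\Big\|\Delta(B_-)-\frac{v(B_-)}{v(B_+)}\Delta(B_+)\Big\|\ge\frac{v(B_-)^2}{8v(S)^2}\|\Delta(S)\|\ge c_2\theta^2Z.\tag{10}$$

The translation from $B_+$ to $B_-$ preserves $f^*$ and changes the density by a factor within $1\pm\zeta$. Thus
$$\|\bar\Delta(B_-)-\bar\Delta(B_+)\|\le2\zeta\sigma(B_+),\qquad v(B_-)/v(B_+)=1+O(\zeta).$$
Applying (3) to the slab $S\cup B_+$ gives
$$\sigma(B_\pm)\le2\sqrt{U\mu(S\cup B_+)}+L\lambda\le4Z/b+L\lambda.$$
By (8), the left side of (10) is therefore at most $C_2(\zeta Z+\lambda/\zeta)$.

The constants $c_2$ and $C_2$ do not depend on $\theta$ or $\zeta$. Fix $\zeta\le c_2\theta^2/(2C_2)$. Then $Z\le\lambda/\zeta^2$. Since $\mu(S)\ge\lambda$, both inequalities in (c) follow.

**Step 3: a minority point.** By (3) and $M(A)\ge C_\theta\lambda$, we now have $\mu(S)\le\mu(A)/C_\theta$. Thus $v(S)\le4\mu(A)/C_\theta\le v(A\setminus S)$.

If all points of $S$ had label $c_A$, then (7) would give $\|\Delta(S)\|\le Cp\,v(S)$. It would follow that
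$$G(S)\le C'p^2\mu(A)/C_\theta\le C'U/C_\theta,$$
where $C'$ depends only on $\tau$. This contradicts (9) for large $C_\theta$.

**Step 4: counting productive cuts.** After a cut of type (a), each child has a side shorter than that of its parent by at least $h$. A branch therefore has at most $d/h$ such cuts.

For type (b), measure the cut coordinate from the outer face of $S$. The cut is at $s$, and the side of $A$ has length at least $2s$. There is a grid position $a$ with $|a-s|\le\theta s$, and it is the only one in $(0,2s)$, because $2s<\gamma$.

Both grid intervals adjacent to $a$ meet the side of $A$ in length at least $s/2\ge b\lambda/2$. Each child retains length at most $\theta s$ of one of them. So along any branch, the cut shrinks the remaining part of some grid interval by a factor at most $2\theta$, from a length at least $b\lambda/2$. There are at most $d/\gamma$ grid intervals, which gives (4). □

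### 6.5. Proof of Lemma 7

Choose an integer $r$ with $\delta(r-2d)/2\ge2d+3$. The bounding box of $r$ examples is determined by $2d$ of them. Hence the probability that some box of mass at most $n^{-1-\delta/2}$ contains $r$ examples of $S_n$ is at most
$$n^r\,n^{-(1+\delta/2)(r-2d)}\le n^{-3}.$$
Assume that there is no such box and that (2) holds. Put $k=2drK$. In the rest of this proof, constants may depend on $\theta$ and $k$.

Let $S_i$ be the shorter child of $A_i$. By (3) and (c),
$$M(S_i)\le M_{A_i}(S_i)=O(\lambda),\qquad\mu(S_i)/\mu(A_i)=o(1).$$
Thus $S_i$ is inactive and $A_{i+1}=A_i\setminus S_i$. Choose a point $z_i\in S_i$ whose label is not $c_{A_i}$. These points are distinct. Suppose that no $z_i$ is stray in $A_i$.

Some atom $Q$ contains at least $2dr$ of them. Let $l$ be the last index with $z_l\in Q$. Then $\mu(Q\cap A_i)\ge n^{\delta-1}$ for all $i\le l$. We claim that
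$$\mu(Q\cap S_i)=O(\lambda^2n^{1-\delta})\quad\text{for }i\le l.\tag{11}$$

Suppose first that the label of $Q$ is $c_{A_i}$. This label has at most half of the mass of $A_l$, and $\mu(A_l)=(1-o(1))\mu(A_i)$. Therefore $M(A_i)\ge\mu(A_i)/3$, and $U(A_i)\ge n^{\delta-1}/3$ by (3). Now (c) gives (11).

Suppose next that the label of $Q$ is not $c_{A_i}$. Put $P=Q\cap A_i$, and assume that $P$ meets $S_i$. Let $S'$ be the slab of $A_i$ from the outer face of $S_i$ to the far end of $P$. Write $s$ and $s'$ for the lengths of $S_i$ and $S'$. Since $M_{A_i}(S')\ge\mu(P)\ge L\lambda$, we have $U(A_i)\ge\mu(P)^2/\mu(S')$. By (c),
$$\frac s{s'}\le\frac{\mu(S_i)}{b^2\mu(S')}\le\frac{C_\theta\lambda^2}{b^2\mu(P)^2}\le\frac12.$$
Hence $P$ has length at least $s'/2$ in this coordinate, and
$$\mu(P\cap S_i)\le2b^{-2}\mu(P)\,s/s'=O\big(\lambda^2/\mu(P)\big).$$
This proves (11).

It follows that $(Q\cap A_0)\setminus A_{l+1}$ has mass $O(n^{-1-\delta}\ln^2n)$, which is at most $n^{-1-\delta/2}$ for large $n$. This set is a union of at most $2d$ boxes and contains at least $2dr$ points. One of the boxes contains $r$ points, a contradiction. □

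### 6.6. Proof of Theorem 1

Assume $\epsilon<1$, put $\delta=\epsilon/(5K+5)$, and take $k$ from Lemma 7. Define
$$\pi_0=d^{-(k+1)},\qquad t=\Big\lceil\frac{\delta\ln n}{k+1}\Big\rceil,\qquad a=\frac{\pi_0\delta}{8(k+1)}.$$
These quantities do not depend on $\theta$. By (4), we can fix $\theta$ so small that
$$J+K+1\le\pi_0t/2$$
for all large $n$. Smaller $n$ are covered by enlarging $C$. We condition on a sample and a bootstrap sample in the event of Lemma 7.

Active nodes are impure by (2). So the branch of a test instance $x$ passes through a sequence of active nodes and then reaches a first inactive node, its *exit node*. We show that the exit node usually belongs to a small family, and then bound the error within this family.

**Step 1: stray points along a branch.** Call an active node *clean* if it has no stray point. For each atom $Q$, the active nodes of the branch that have a stray point in $Q$ form an interval of the branch. Indeed, both $\mu(Q\cap A)$ and the set of points in $Q\cap A$ decrease along it.

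By (6), the first node of this interval has at most $4n^\delta$ points in $Q$. Thus at most $4Kn^\delta$ points are ever stray in an active node of the branch.

**Step 2: most branches are regular.** Divide the active nodes of the branch into consecutive blocks of $k+1$ nodes, the last of which may be incomplete. Call a block *lucky* if the draw at each of its nodes $A$ contains $j(A)$. For the missing nodes of an incomplete block, use independent coins with success probability $q/d$. Given the past, each block is lucky with probability at least $\pi_0$.

By Lemmas 6 and 7, a complete lucky block contains a productive cut or removes a stray point from the branch. So there are at most $J+4Kn^\delta+1$ lucky blocks.

If a block begins at a clean node and removes a stray point, it contains the beginning of one of the intervals in Step 1. So at most $J+K+1$ lucky blocks begin at clean nodes.

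Call the branch *regular* if it has at most $\lceil n^{2\delta}\rceil$ blocks, of which at most $t$ begin at clean nodes. Whether a block begins at a clean node is known before its draws. For each $x$, the conditional probability of an irregular branch is therefore at most
$$\Pr\big[\mathrm{Bin}(t,\pi_0)\le J+K+1\big]+\Pr\big[\mathrm{Bin}(\lceil n^{2\delta}\rceil,\pi_0)\le J+4Kn^\delta+1\big]\le2n^{-a}.\tag{12}$$

**Step 3: a tree has few regular branches.** Fix the whole tree. A regular branch has at most $H=(k+1)\lceil n^{2\delta}\rceil$ active nodes. A block with a clean node either begins at one or contains the end of an interval from Step 1. So the branch has at most $(k+1)(t+K)$ clean nodes.

We encode the branch by the following data:

- its length and, for each atom $Q$, the endpoints of its interval;
- for each nonempty interval, a point $z_Q\in Q$ in its last node, given by its index among the at most $4n^\delta$ points of $Q$ in its first node;
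- the choice of child at each clean node and at the last node of each interval.

At any other active node, the branch continues within the interval of some atom $Q$, so it enters the child that contains $z_Q$. The code thus determines the branch, starting from the root. The number of exit nodes of regular branches is at most
$$(H+1)^{2K+1}(4n^\delta)^K\,2^{(k+1)(t+K)+K}=O\big(n^{(5K+3)\delta}\big).$$

**Step 4: the vote.** By (6), an exit node $A$ has at most $4n^\delta$ points whose label is not $c_A$. By Lemma 4, it has $O(n^\delta)$ leaves below it, and each contributes at most $\lambda_n$ to the error. The total error below the exit nodes of regular branches is therefore
$$O\big(n^{(5K+4)\delta}\lambda_n\big)=O(n^{-1+\epsilon}).$$

Let $I$ be the event that the conclusions of Lemma 7 hold and the branch of the test instance is irregular. Lemma 1 and (12) give
$$E[R_{\mathcal D}(f_m)]\le O(n^{-1+\epsilon})+8n^{-3}+(32n^{-a})^{m/4}.$$
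The last term is at most $1/n$ when $m\ge m_0:=\lceil8/a\rceil$ and $n^{a/2}\ge32$. □

### 6.7. Proof of Theorem 2

Put $p=q/d$, and let $H_i$ be the depth of the leaf that contains the test instance in tree $i$. A draw containing coordinate $1$ produces two pure children. Given the test example and all samples, the trees are independent and $\Pr[H_i\ge t]\le e^{-p(t-1)}$.

A tree has at most $2^t$ leaves of depth at most $t$. By Lemma 2,
$$\Pr[\text{tree }i\text{ errs},\ H_i\le t]\le2^t\lambda_n+n^{-3}\le2^{t+1}\lambda_n.$$

Let $H$ be the $\lceil m/4\rceil$-th largest of the $H_i$. If the forest errs, at least $m/4$ trees err with $H_i\le H$. If $H=t$, then for each $i$ at least $m/8$ other trees have depth at least $t$. Conditionally on the test example, all samples and tree $i$, this last event has probability at most
$$\min\big\{1,(2^8e^{-p(t-1)})^{m/8}\big\}\le2^{8/p}e^{1-t},$$
because $m/8\ge1/p$. Markov's inequality now gives
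$$E[R_{\mathcal D}(f_m)]\le4\sum_{t\ge0}2^{t+1}\lambda_n\,2^{8/p}e^{1-t}=O(2^{8d/q}\lambda_n).\qquad\square$$

### 6.8. Proof of Theorem 3

We first compare empirical and population gains.

**Lemma 8.** *If (2) holds for $S$ and $A\setminus S$, then $\big|G_A(S)^{1/2}-\bar G_A(S)^{1/2}\big|\le C\sqrt\lambda$, where $C$ depends only on $\tau$.*

**Proof.** With the minimum taken over probability vectors $\eta$,
$$G_A(S)=\min_\eta\sum_{B\in\{S,\,A\setminus S\}}\Big\|\frac{w(B)}{\sqrt{v(B)}}-\sqrt{v(B)}\,\eta\Big\|^2.$$
Put $g_c=\sqrt{w_c(B)}$. Then $\sqrt{v(B)}=\|g\|$ and $w_c(B)/\sqrt{v(B)}=g_c^2/\|g\|$. Both are Lipschitz functions of $g$, so $G_A(S)^{1/2}$ is Lipschitz in the square roots of the class masses. □

Put $p=q/d$ and $p'=q/(d-1)$. Fix $0<\alpha<1/(1+2p')$ and a small $\zeta>0$. Let $t=\lfloor\alpha\log_2n\rfloor$ and $N=n^{1-\alpha+\zeta}$. Fix $x$ with $1/2<x_1<1/2+1/N$. The law of $f_m(x)$ is unchanged if, within each tree, all nodes of the same depth share one draw. We assume this.

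Let $F$ be the event that, in every tree,

- the first $t$ draws omit coordinate $1$ and contain each other coordinate at most $(p'+\zeta)t$ times, and
- the next draw contains coordinate $1$.

By the law of large numbers and $1-p\ge2^{-2p}$, we have $\Pr[F]\ge c(1-p)^{tm}\ge cn^{-2pm}$, with $c>0$ independent of $n$.

Let $F'$ be the event that, in every tree, (2) holds for all boxes with first side $[0,1]$ and no example is drawn more than $\ln n$ times. Then $F'$ is independent of $F$, and $\Pr[F']\to1$. We work on $F\cap F'$.

The vector $(x_2,\dots,x_d)$ is uniform under $\mu$. The conditional probability of label $1$ given this vector is affine, with all slopes equal to $1/(4(d-1))$, and lies in $[3/8,5/8]$. Let $A$ have first side $[0,1]$ and other side lengths $\ell_j$. A cut along $j\ge2$ at relative position $u$ has
$$\bar G_A^{1/2}=\frac{\sqrt2\,\ell_j}{8(d-1)}\sqrt{\mu(A)\,u(1-u)}.$$

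Consider the first $t$ cuts on the branch of $x$. As long as the earlier cuts left a fraction at least $2^{-1-\zeta}$ on each side,
$$\ell_j^2\mu(A)\ge n^{-\alpha(1+\zeta)(1+2p'+2\zeta)}.$$
For small $\zeta$, this exceeds $\lambda_n$ by a positive power of $n$. The node is then impure, and Lemma 8 forces $u=1/2+o(1)$, uniformly over these cuts.

By induction, the node $A_i$ of depth $t$ that contains $x$ in tree $i$ has mass $n^{-\alpha+o(1)}$. It contains $n^{1-\alpha+o(1)}$ points of each label. By (2), no coordinate $j\ge2$ separates the labels in $A_i$. So the next cut is the separating cut along coordinate $1$.

Now condition on the labels, the coordinates $2,\dots,d$ of the examples, the bootstrap indices and the draws. These determine $F$, $F'$ and the nodes $A_i$. The distances of the examples from the hyperplane $\{x_1=1/2\}$ remain independent, with densities between $4/5$ and $4$ on $[0,1/2]$.

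The $m$ nodes have at most $N$ points in total. With probability bounded below, none of their points with label $1$ is within distance $3/N$ of the hyperplane. Choose disjoint sets of $n^{1-\alpha+o(1)}$ points with label $0$, one set from each node. Independently, with probability at least $n^{-2\zeta m}$, each set has a point within distance $1/N$.

On these events, every separating cut lies beyond $1/2+1/N$, and all trees misclassify $x$. Integrating over $x$ gives
$$E[R_{\mathcal D}(f_m)]\ge c\,n^{-(1-\alpha)-2pm-(2m+1)\zeta}.$$
As $\alpha$ increases to $1/(1+2p')$, the value $1-\alpha$ tends to $2q/(d-1+2q)<2p$. A suitable choice of $\alpha$ and then $\zeta$ completes the proof. □

### 6.9. Proof of Theorem 4

Let $\mathcal D\in\mathcal P$ be within distance $\nu$ of $\mathcal D'$. By Lemma 2, with probability at least $1-n^{-3}$, inequality (2) holds for $\mathcal D$ with $\lambda=2(\lambda_n+\nu)$. Lemma 6 applies, because its proof uses the sample only through (2). We may assume that $\lambda$ is below any given constant, by enlarging $C$.

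Fix a small $\delta>0$ and put $t=\lceil\delta\ln(1/\lambda)\rceil$. Choose $\theta$ so that $J\le t/(2d)$ for small $\lambda$. In this proof, call $A$ active if $M(A)>\sqrt{C_\theta\lambda}$. Then $U(A)>C_\theta\lambda$ by (3), which excludes type (c).

At an active node, the cut is thus productive with conditional probability at least $1/d$. The branch of a given instance is still active at depth $t$ with probability at most $e^{-t/(8d)}\le\lambda^{\delta/(8d)}$.

Prune the tree at its active nodes of depth $t$, and let it abstain there. It has at most $2^t$ exit nodes, each with $O(n\sqrt\lambda)$ points outside one class. By Lemma 4, the pruned tree has at most $N=\lceil Cn\lambda^{1/2-\delta}\rceil$ leaves. Its error set, which excludes abstentions, has $P_n$-measure zero.

On $2n$ given examples, such an error set is determined by the shape of the tree, its cut coordinates, its leaf outputs and the number of examples in each leaf. Hence
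$$\Gamma(2n)\le C^N\binom{2n+N}N.$$
Apply (5) twice, as in Lemma 2. With probability at least $1-n^{-3}$, the error set has $\mathcal D'$-measure
$$O\big((N/n)\ln(2+n/N)+\lambda_n\big)=O(\lambda^{1/2-2\delta}).$$

Apply Lemma 1, where $I$ is the event that (2) holds and the pruned tree abstains. This gives
$$E[R_{\mathcal D'}(f_m)]\le O(\lambda^{1/2-2\delta})+(16\lambda^{\delta/(8d)})^{m/4}.$$
The last term is at most $\lambda$ for $m\ge64d/\delta$ and small $\lambda$. Since $\lambda=O((\nu+1/n)^{1-\delta})$, it suffices to take $\delta\le\epsilon/3$. □

### 6.10. Proof of Theorem 5

Let $T$ and then $T'$ be large constants. Put $\xi=(T'\lambda_n)^{1/3}$ and
$$\rho(x)=1+\xi(2x_1-1)(2x_2-1)\sin(x_3/\xi).$$
For large $n$, this density has the stated properties.

Consider a node $A=\{x_3\in V\}$, where $V$ is an interval with $|V|\ge T\xi$. For an interval $W$, put $\psi(W)=\int_W\sin(t/\xi)\,dt$, so that $|\psi(W)|\le2\xi$. The set $\{x_3\in W\}$ has mass $|W|$, of which $|W|/2+\xi\psi(W)/8$ has label $1$.

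Some initial interval $W$ of $V$ has $|W|\le2\pi\xi$ and $|\psi(W)|\ge\xi$. For $T\ge8\pi$, cutting it off has $\|\bar\Delta_A\|\ge\xi^2/16$, and hence $\bar G_A\ge c\xi^3$. A slab of relative length $u\le1/2$ along another coordinate has mass $u|V|$ and $\|\bar\Delta_A\|=O(\xi^2u)$. Its population gain is therefore $O(\xi^3/T)$.

Under (2), the node $A$ is impure, and by Lemma 8 it is cut along coordinate $3$. Each tree thus begins by dividing the cube into stripes of width less than $T\xi$. These stripes depend only on the third coordinates, the labels and the bootstrap indices.

Put $s=1/(32Tn\xi)$. Fix $x$ with $1/2-s<x_1<1/2$ and $x_2\ne1/2$, and let $x'$ be $x$ with $s$ added to its first coordinate. Then $x$ and $x'$ have different labels.

Form $S_n'$ by adding $s$ to the first coordinate of every example whose third coordinate is within $T\xi$ of $x_3$. Keep all labels. For each label, the joint density, extended by zero, has total variation at most $4$ as a function of the first coordinate. So the laws of $S_n$ and $S_n'$ are within total variation distance $8Tn\xi s=1/4$.

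Grow $f_m'$ on $S_n'$ with the same bootstrap indices. Since $m\le n$, with probability at least $3/4-2n^{-2}$ both samples lie in the cube and all trees of both forests satisfy (2). Corresponding trees then have the same stripes. Within the stripe of $x$, all points have been translated, and the later cuts move with them. Hence $f_m'(x')=f_m(x)$, and one of these predictions is wrong.

Using the total variation bound once more, we obtain
$$\Pr[f_m\text{ errs at }x]+\Pr[f_m\text{ errs at }x']\ge1/2-2n^{-2}\ge1/4.$$
Integration over $x$ gives $E[R_{\mathcal D}(f_m)]\ge s/8$, which is of order $(n^2\ln n)^{-1/3}$. □

## 7. Conclusion

On one-way structural data with dependent features, Breiman's original classifier attains the optimal convergence exponent for every number of candidate features. Gini cuts resolve the label of a test instance with few branching decisions in most trees. The vote suppresses the remaining trees, whose errors can dominate the average.

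Three questions remain open. We do not know whether the factor $n^\epsilon$ in Theorem 1 can be replaced by a power of $\ln n$, or whether the exponent $1/2$ in Theorem 4 is sharp. The density in Theorem 5 depends on $n$, so it does not settle the rate for XOR under a fixed density.
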